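# From Any Markov DAG to the True PAG, One Edge at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to learn causal structure with latent variables is to fit a DAG and then delete its false edges one at a time, keeping a legal partial ancestral graph (PAG) throughout. This is the design of the FCIT algorithm of Ramsey, Andrews and Spirtes. It can succeed only if a legal deletion is always available, which is a form of Meek's conjecture for ancestral graphs.

We prove the form that such a search needs. Assume that the data are Markov and faithful to an acyclic causal model, with arbitrary latent and selection variables. Then every Markov DAG is joined to the true PAG by single-edge deletions through legal, Markov PAGs. We also give a greedy algorithm that, with an independence oracle, follows such a route however it chooses among its permitted deletions. Its key restriction is that it introduces a bidirected edge only after ruling out ancestry in both directions. Some restriction is necessary: legal deletions from a sparsest Markov DAG can lead to a PAG from which a monotone search reaches the truth only by deleting linearly many edges at once. Finally, the Possible-D-SEP step of GFCI is redundant if conditioning sets come from the initial adjacencies, but not if they come from the current ones.

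## 1 Introduction

Greedy Equivalence Search (GES) is correct because of a theorem conjectured by Meek (1997) and proved by Chickering (2002). If a DAG is Markov to the true DAG but not equivalent to it, then some equivalent DAG has an edge that can be deleted without losing the Markov property. The search may therefore take whichever deletion the data favor most.

With latent variables and selection bias, the target is a PAG. FCI (Spirtes et al., 2000) and the hybrid GFCI (Ogarrio et al., 2016) recover it from an independence oracle, but from samples they can return graphs that are not PAGs. Ramsey et al. (2025) address this with a template, FCI-Backward, and an instance of it, FCIT. Starting from a score-based DAG, the search deletes one edge, reorients, and reverts the deletion if the result is illegal. Their correctness argument supposes that, under an oracle, every certified deletion can be carried out. This leaves a difficulty.

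**Definition 1 (Stalling Problem).** A *step* replaces a maximal ancestral graph (MAG) by an equivalent MAG and deletes one edge, so that the result is a MAG that is Markov to the data. A search *stalls* if false edges remain but no step is available.

The same difficulty affects other greedy searches over ancestral graphs. Bernstein et al. (2020) leave the consistency of their poset search open. Hu and Evans (2024) assume Meek's conjecture for MAGs and observe that other methods, including that of Claassen and Bucur (2022), assume it implicitly. Zhang and Spirtes (2005) proved the case of equivalent MAGs without undirected edges. Peña (2011) proved a version for chain graphs, which have no bidirected edges.

We show that stalling can always be avoided when the search starts from a DAG. Section 2 gives preliminaries and Section 3 the algorithm. Sections 4 and 5 state the guarantees, and the appendices contain the proofs.

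**Contributions.** Under the Markov and Faithfulness assumptions, with an independence oracle, we give:

- A Meek theorem from DAGs to arbitrary MAGs. It also covers starting graphs whose bidirected edges are compatible with the true ancestral relations.
- A backward search through legal PAGs that is correct for every sequence of permitted choices. It is nonparametric and allows selection bias.
- Examples in which unrestricted steps stall, even with any fixed number of simultaneous deletions.
- An answer to the question of Ramsey et al. on whether GFCI needs its Possible-D-SEP step.

## 2 Graphical Preliminaries

We use ancestral graphs, MAGs and m-separation as in Richardson and Spirtes (2002). All graphs are on a set $V$ of $p$ measured variables. Write $I(N)$ for the set of m-separations of $N$. Two MAGs are *equivalent* if these sets agree, in which case they have the same adjacencies and unshielded colliders. A *legal PAG* represents an equivalence class of MAGs.

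Parents, spouses and ancestors are written $\mathrm{pa}$, $\mathrm{sp}$ and $\mathrm{An}$. Every vertex is its own ancestor. Let $O_N$ be the set of endpoints of undirected edges of $N$; these vertices carry no arrowheads. Put

$$\mathrm{cl}_N(X)=\mathrm{An}_N(X)\cup O_N,$$

and call $X$ *closed* in $N$ if $\mathrm{cl}_N(X)=X$. A *collider path* is a path whose interior vertices are all colliders, so a single edge counts.

Our separating sets contain the pair they separate. For distinct $a,b\in X$, we say that *$X$ separates $a$ and $b$* if they are m-separated given $X\setminus\{a,b\}$. Otherwise we write $a\sim_X b$.

We use the graphoid axioms for m-separation and four published facts. The first three are from Richardson and Spirtes (2002), who state (P1) and (P2) with anterior sets. The additional vertices of $\mathrm{cl}_N(X)$ have no edges to the anterior set of $X$, so they change nothing. The fourth fact is from Zhang and Spirtes (2005).

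- **(P1)** In an ancestral graph $N$, $a\sim_X b$ if and only if there is a sequence of vertices from $a$ to $b$, with interior outside $X$, in which consecutive vertices are joined by collider paths inside $\mathrm{cl}_N(X)$.
- **(P2)** In a MAG $N$, nonadjacent $a,b$ are separated by $\mathrm{cl}_N(\{a,b\})$.
- **(P3)** The regular Gaussian laws Markov to a MAG are those with covariance $(I-B)^{-1}\mathrm{diag}(\Lambda^{-1},\Omega)(I-B)^{-\top}$. Here $\Lambda,\Omega$ are positive definite, and the off-diagonal entries of $B,\Lambda,\Omega$ are supported on the directed, undirected and bidirected edges respectively. Almost every parameter value gives a faithful law.
- **(P4)** In a MAG without undirected edges, call $c\to z$ *covered* if $\mathrm{pa}(z)=\mathrm{pa}(c)\cup\{c\}$ and $\mathrm{sp}(z)=\mathrm{sp}(c)$. Reversing a covered edge gives an equivalent MAG.

**Key assumptions.** Except in Section 5, the conditional independences of the data are exactly $I(M)$ for some MAG $M$, and an oracle reports them. The first condition holds under Markov and Faithfulness for any DAG with latent and selection variables. A graph $H$ is *Markov* if $I(H)\subseteq I(M)$. Where no graph is named, $O$, $\mathrm{cl}$, $\sim$ and "closed" refer to $M$.

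The following lemma reduces each step to one test.

**Lemma 1 (One set per missing edge).** Let $H$ be an ancestral graph and $N$ a MAG. Suppose that every nonadjacent pair of $H$ has a set that separates it in both $H$ and $N$. Then $H$ is a MAG and $I(H)\subseteq I(N)$.

## 3 The Guarded Backward Algorithm

The algorithm maintains a preorder $\preceq$, where $a\preceq b$ means that $a$ may still be an ancestor of $b$ or of a selection variable. Its equivalence classes are *blocks*. Write $a\prec b$ if $a\preceq b$ and $b\not\preceq a$, and put

$${\downarrow}X=\{a: a\preceq x\text{ for some }x\in X\}.$$

The preorder is *sound* if $\mathrm{cl}(\{b\})\subseteq{\downarrow}b$ for every $b$. In that case ${\downarrow}X$ is closed for every nonempty $X$. The *refinement by $W$* is

$$a\preceq_W b\iff a\preceq b\ \text{ and }\ (b\in W\Rightarrow a\in W).$$

Refining a sound preorder by a closed set gives a sound preorder.

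**Definition 2.** A MAG $H$ *respects* $\preceq$ if it has no undirected edges, $a\to b$ implies $a\preceq b$, and $a\leftrightarrow b$ implies that $a$ and $b$ are incomparable. An edge between $a$ and $b$ is *deletable* if $\mathrm{An}_H(a,b)$ separates $a$ and $b$ both in $H-ab$ and in the data.

The one-block preorder is sound, and every DAG respects it. Deletability requires one graphical check and one test.

> **Algorithm 1: Guarded Backward Search**
>
> **Input:** a MAG $H$ and a preorder $\preceq$ that it respects. The default is a score-based DAG with the one-block preorder.
>
> While some rule applies, apply the first that does. All choices within a rule are arbitrary.
>
> 1. **Delete.** Some MAG $H'$ equivalent to $H$ respects $\preceq$ and has a deletable edge. Replace $H$ by $H'$ with that edge deleted.
> 2. **Freeze.** $H$ has an unshielded collider $a\,{*}\!\!\to z\leftarrow\!\!{*}\,b$ with $z\preceq a$. Choose a set $W$ that separates $a,b$ in $H$, while no $W\cup\{d\}$ with $d\notin W$ does. Replace $\preceq$ by $\preceq_W$.
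> 3. **Cut.** There are adjacent $u,v$ and a set $W$ with $\{u,v\}\subseteq W\subsetneq{\downarrow}\{u,v\}$ such that:
>    - some MAG $H'$ equivalent to $H$ respects $\preceq_W$;
>    - in the data, $W$ separates $u,v$, and no $W\cup\{d\}$ with $d\in{\downarrow}\{u,v\}\setminus W$ does.
>
>    Replace $(H,\preceq)$ by $(H',\preceq_W)$.
>
> **Finish.** If a block $K$ lies below all other blocks, make the edges inside $K$ undirected. Then delete, one at a time, each such edge whose endpoints $K$ separates in the data.
>
> **Output:** the PAG of $H$.

With one block, Delete is the backward phase of GES. Freeze and Cut leave the PAG unchanged. Freeze records an arrowhead that survived all permitted deletions. Cut uses the known rule that a variable whose addition destroys an independence is not an ancestor of the variables involved (see Claassen and Heskes, 2011).

*Example.* Let $M$ be $x\to y\leftrightarrow z\leftarrow w$. Start from the DAG $x\to y\to z\leftarrow w$ with the extra edge $x\to z$. Delete does not apply. Freeze refines by $\{x,y,w\}$, so $z\not\preceq y$. Cut refines by $\{x,z,w\}$, so $y\not\preceq z$, and turns $y\to z$ into $y\leftrightarrow z$. Delete now removes $x\to z$.

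## 4 Theoretical Guarantees

### 4.1 Correctness of Guarded Backward Search

**Theorem 1 (Correctness).** Let the input $H$ be Markov and respect a sound preorder; for example, let it be any Markov DAG with the one-block preorder. Then every run of Algorithm 1 terminates and returns the PAG of $M$. Each change of PAG during the run is a step in the sense of Definition 1.

*Intuition.* When Delete does not apply, covered reversals sort each block into a true causal order. This justifies Freeze. Now consider an unused independence that drops as few variables as possible from the blocks below its pair. If a dropped variable has an edge into the retained set, the two endpoints must be joined by a bidirected path in $M$. All these edges can then be made bidirected without changing the PAG, so Cut applies.

### 4.2 A Meek Theorem from DAGs to MAGs

Running the algorithm gives a purely graphical statement.

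**Theorem 2.** Let $M$ be any MAG and $H$ any DAG with $I(H)\subseteq I(M)$. There are MAGs $H=H_0,H_1,\dots,H_r$ with

$$I(H_0)\subsetneq I(H_1)\subsetneq\dots\subsetneq I(H_r)=I(M),$$

where each $H_{i+1}$ is obtained by deleting one edge from a MAG equivalent to $H_i$. The same holds for every Markov MAG $H$ that respects a sound preorder.

Suppose that neither graph has undirected edges. The last hypothesis then says that no bidirected edge of $H$ has its endpoints joined by a directed path in the union of $H$ and $M$. Indeed, reachability in that union is a sound preorder. So in this setting, a search can stall only at a graph that has such a bidirected edge.

### 4.3 Unrestricted Steps Can Stall

**Theorem 3.** For every $k\ge1$ there are MAGs $M$ and $H$, on $4k+8$ variables and without undirected edges, such that:

1. $H$ is reached from a sparsest Markov DAG by $2k$ steps.
2. Let $H=H_0,H_1,\dots$ be MAGs with $I(H_0)\subseteq I(H_1)\subseteq\dots\subseteq I(M)$, where consecutive graphs differ in fewer than $2k$ adjacencies. Then every $H_i$ has at least $k^2+2k$ false adjacencies.

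Thus Theorem 2 does not extend to all Markov MAGs. Even an optimal initial DAG and exhaustive testing do not prevent stalling. The theorem concerns searches that remain Markov and retain the independences they have accepted. It makes no claim about a particular implementation of FCIT.

### 4.4 The Possible-D-SEP Step

Ramsey et al. conjecture that GFCI is correct without its Possible-D-SEP step. The answer depends on which adjacencies supply the conditioning sets.

**Proposition 1.**

1. Let $D$ be a Markov DAG and $u,v$ nonadjacent in $M$, with $v$ later in a topological order of $D$. Then $u$ and $v$ are independent given some set of neighbors of $v$ in $D$.
2. Suppose instead that edges are examined in turn, using subsets of the *current* neighbors of either endpoint, as in the Star-FCI pseudocode of Ramsey et al. Then a false edge can survive for some edge orders, even from a sparsest Markov DAG.

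Part 1 also applies with the result of a proposed deletion in place of $M$. By Lemma 1, if the initial DAG has $e$ edges and maximum degree $\Delta$, all decisions of the Delete rule can be made from at most $e2^{\Delta}$ distinct tests.

## 5 Well-formedness and Markov Without Faithfulness

**Proposition 2.** Whatever answers the tests give, Algorithm 1 terminates and all its graphs are MAGs. If the tests are exact for a regular Gaussian law that is Markov to the input, then that law is Markov to every graph of the run. Neither claim needs Faithfulness.

There are only finitely many possible tests. Hence Theorem 1 also gives pointwise consistency under Faithfulness, provided that the tests are consistent and the initial DAG is Markov with probability tending to one.

## 6 Discussion and Conclusion

A Markov DAG is always a safe starting point for backward search through legal PAGs. What can trap the search is a bidirected edge introduced too early. Once such edges are guarded, permitted deletions may be ranked by any score or $p$-value without affecting oracle correctness.

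We claim no improvement in worst-case running time, since Delete and Cut may search exponentially many candidates. We have not evaluated the algorithm on data. Using the recursive path blocking of Ramsey et al. to propose candidates is a natural next step.

## References

- Bernstein, D. I., Saeed, B., Squires, C. and Uhler, C. (2020). Ordering-based causal structure learning in the presence of latent variables. *AISTATS*.
- Chickering, D. M. (2002). Optimal structure identification with greedy search. *JMLR* 3.
- Claassen, T. and Bucur, I. G. (2022). Greedy equivalence search in the presence of latent confounders. *UAI*.
- Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. *UAI*.
- Claassen, T. and Heskes, T. (2012). A Bayesian approach to constraint based causal inference. *UAI*.
- Evans, R. J. (2020). Model selection and local geometry. *Annals of Statistics* 48.
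- Hu, Z. and Evans, R. J. (2024). A fast score-based search algorithm for maximal ancestral graphs using entropy. arXiv:2402.04777.
- Lam, W.-Y., Andrews, B. and Ramsey, J. (2022). Greedy relaxations of the sparsest permutation algorithm. *UAI*.
- Meek, C. (1997). *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University.
- Ogarrio, J. M., Spirtes, P. and Ramsey, J. (2016). A hybrid causal search algorithm for latent variable models. *PGM*.
- Peña, J. M. (2011). Towards optimal learning of chain graphs. arXiv:1109.5404.
- Ramsey, J., Andrews, B. and Spirtes, P. (2025). Efficient latent variable causal discovery: combining score search and targeted testing. arXiv:2510.04263.
- Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.
- Sadeghi, K. and Lauritzen, S. (2014). Markov properties for mixed graphs. *Bernoulli* 20.
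- Solus, L., Wang, Y. and Uhler, C. (2021). Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika* 108.
- Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.
- Zhang, J. and Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*.

## Appendix A. Separation Lemmas

**Proof of Lemma 1.** Every nonadjacent pair of $H$ is separable, so $H$ is maximal. For the inclusion we work near the identity covariance, as in Evans (2020).

For each nonadjacent pair $a,b$, write the given separating set as $S\cup\{a,b\}$. The Gaussian independence is the equation $\det\Sigma_{aS,bS}=0$, whose differential at $\Sigma=I$ is $d\Sigma_{ab}$. By the implicit function theorem, a solution of all these equations near $I$ is determined by its diagonal entries and its entries on the edges of $H$.

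At $B=0$, $\Lambda=I$, $\Omega=I$, the map from the parameters of $H$ in (P3) to those entries has an invertible differential. All covariances produced by these parameters solve the equations. Therefore every solution near $I$ is Markov to $H$.

By (P3), some $\Sigma$ arbitrarily near $I$ is faithful to $N$. It solves the equations, so $I(H)\subseteq I(N)$. ∎

Applying Lemma 1 twice shows that two ancestral graphs with the same adjacencies, and a common separating set for each nonadjacent pair, are equivalent MAGs.

We will also shorten walks. If every interior occurrence on a walk between distinct vertices is a collider, removing its loops gives a collider path.

**Lemma 2.** The following hold in any ancestral graph.

- **(a)** If $X$ is closed, then $a\sim_X b$ if and only if a collider path joins $a$ and $b$ inside $X$.
- **(b)** If $X'\cap\mathrm{cl}(X)=X$ and $a\sim_X b$, then $a\sim_{X'}b$.
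- **(c)** If $X\subseteq X'\subseteq\mathrm{cl}(X)$ and $X$ separates $a,b$, then so does $X'$. Hence a separating subset $X$ of a closed set $C$ is closed if no $X\cup\{d\}$ with $d\in C\setminus X$ separates the pair.
- **(d)** Let $a\sim_X y\sim_X b$ with $a\ne b$. If $y\in\mathrm{cl}(X\setminus y)$, then $a\sim_{X\setminus y}b$. Otherwise $a\sim_X b$.
- **(e)** If $y\in X$ and $a\sim_{X\setminus y}b$, then $a\sim_X b$ or $a\sim_X y$.

*Proof.* Parts (a)–(c) follow directly from (P1). For (e), the sequence from $a$ to $b$ either avoids $y$ or can be stopped at $y$.

For (d), concatenate the two sequences. In the first case $\mathrm{cl}(X\setminus y)=\mathrm{cl}(X)$, and we are done. In the second, every edge at $y$ inside $\mathrm{cl}(X)$ has an arrowhead at $y$. The two collider paths meeting at $y$ then merge, so $y$ can be omitted from the sequence. ∎

**Lemma 3.** Let $H$ be a MAG without undirected edges and $K$ closed in $H$. Suppose that no vertex of $K$ has a spouse or is an unshielded collider. Then making the edges inside $K$ undirected gives an equivalent MAG $\widehat H$.

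*Proof.* The graph $\widehat H$ is ancestral. For nonadjacent $a,b$, the set $X=\mathrm{An}_H(a,b)\cup K$ is closed in both graphs. Consider a collider path between $a$ and $b$ inside $X$, in either graph.

If its interior avoids $K$, it is a collider path of $H$ inside $\mathrm{An}_H(a,b)$, contrary to (P2). An interior vertex in $K$ is impossible in $\widehat H$. In $H$ it would force the path to be an unshielded collider $a\to z\leftarrow b$ with $z\in K$. So $X$ separates $a,b$ in both graphs, and Lemma 1 applies. ∎

## Appendix B. Correctness of Guarded Backward Search

In Sections B.1–B.3, $\preceq$ is sound, $H$ is Markov and respects $\preceq$, and **Delete does not apply**. These assumptions continue to hold if $H$ is replaced by an equivalent MAG that respects $\preceq$. Parents and spouses refer to $H$ unless stated otherwise.

### B.1 Sorting the blocks

An *ordering* is a topological order of $H$ that extends $\prec$ and lists each block consecutively. One exists because $H$ respects $\preceq$. Given an ordering, let $A_z$ consist of $z$ and the earlier vertices of ${\downarrow}z$.

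The set $A_z$ is closed in $H$ and contains no child or spouse of $z$. So $z$ is independent of its other members given $\mathrm{pa}(z)$. In particular,

$$a\sim_{A_z}z\ \Longrightarrow\ a\in\mathrm{pa}(z).\tag{1}$$

Since no edge is deletable, we have two further facts.

- **(D)** If $a\to z$, then $a\sim_X z$ whenever $\mathrm{pa}(z)\cup\{z\}\subseteq X$ and $X\cap{\downarrow}z\subseteq A_z$.
- **(B)** If $a\leftrightarrow b$ and $X=\mathrm{An}_H(a,b)$, then either $a\sim_X b$ or $H$ has another bidirected path between $a$ and $b$ inside $X$.

For (D), the set $\mathrm{An}_H(z)$ separates $a,z$ in $H-az$, so it does not separate them in $M$. By the independence preceding (1) and the graphoid axioms, $a\sim_X z$ has the same truth value for all $X$ between $\mathrm{pa}(z)\cup\{z\}$ and $A_z$. Lemma 2(b) then allows us to add vertices outside the closed set ${\downarrow}z$.

For (B), neither $a$ nor $b$ has a child in $X$. Every collider path between them inside $X$ is therefore bidirected.

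**Lemma 4 (Exchange).** Let $c\to z$, where $c,z$ are consecutive in one block and $c\notin\mathrm{cl}(A_z\setminus c)$. Suppose that either $z\in\mathrm{cl}(A_c)$ or $H$ has no unshielded collider $c\to z\leftarrow\!\!{*}\,w$. Then $c\to z$ is covered.

*Proof.* We have $A_c=A_z\setminus z$, and $c\sim_{A_z}z$ by (D).

*Step 1 (Parents).* Let $u\in\mathrm{pa}(c)$. Then $u\sim_{A_c}c$ by (D). By Lemma 2(e), either $u\sim_{A_z}z$ or $u\sim_{A_z}c$. The latter also gives $u\sim_{A_z}z$, by Lemma 2(d) at $c$. So $u\in\mathrm{pa}(z)$ by (1).

Conversely, suppose that $u\ne c$ is a parent of $z$ but not of $c$. Then $c\to z\leftarrow u$ is unshielded, so $z\in\mathrm{cl}(A_c)$. By (D) and Lemma 2(d) at $z$, we get $u\sim_{A_c}c$, contrary to (1).

*Step 2 (Spouses).* Suppose that the spouses differ, and let $w$ be the earliest spouse of exactly one of $c,z$. Call that one $y$ and the other $y'$. Since $w$ is incomparable with their block, it is not adjacent to $y'$.

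Put $X=\mathrm{An}_H(z,w)$. By Step 1, $X\setminus z=\mathrm{An}_H(c,w)$. No ancestor of $w$ lies in the block of $z$, so (D) gives $c\sim_X z$. We claim that $\mathrm{An}_H(y,w)$ separates $y,w$ in $M$.

- Suppose $y=c$. Then $X$ separates $z,w$, by (P2) and the Markov property. Also $c\notin\mathrm{cl}(X\setminus c)$, because $X\subseteq A_z\cup{\downarrow}w$ and $c\notin{\downarrow}w$. By Lemma 2(d), $X$ separates $c,w$. By Lemma 2(e), so does $X\setminus z$.
- Suppose $y=z$. Then $c\to z\leftrightarrow w$ is unshielded, so $z\in\mathrm{cl}(A_c)$. Either $z\in O$, or $M$ has a directed path from $z$ to $A_c$. By (1), the first vertex of $A_c$ on such a path lies in $\mathrm{pa}(z)$. In both cases $z\in\mathrm{cl}(X\setminus z)$. Since $X\setminus z$ separates $c,w$, Lemma 2(d) shows that $X$ separates $z,w$.

By (B), there is a path $y\leftrightarrow w_1\leftrightarrow\dots\leftrightarrow w$ inside $\mathrm{An}_H(y,w)$ with $w_1\ne w$. As a spouse of $y$, the vertex $w_1$ is not an ancestor of $y$. It is therefore a proper ancestor of $w$. By the choice of $w$, it is also a spouse of $y'$. Replacing $y$ by $y'$ gives a bidirected walk from $y'$ to $w$ inside $\mathrm{An}_H(y',w)$, contrary to (P2). ∎

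Call $z$ *misplaced* if $z\in\mathrm{cl}(\{y\})$ for some earlier $y\notin O$. An ordering is *causal* if no vertex is misplaced. Equivalently, it lists $O$ first and agrees with the directed edges of $M$.

The next proof uses transpositions, as in the permutation searches of Solus et al. (2021) and Lam et al. (2022). Claassen and Heskes (2012) state a related property of optimal DAG representations of a MAG.

**Lemma 5 (Sorting).** Some MAG equivalent to $H$ respects $\preceq$ and has a causal ordering.

*Proof.* Let $z$ be the first misplaced vertex, $y$ a witness, and $c$ the immediate predecessor of $z$. Soundness gives $z\preceq y$, so all three lie in one block. Also $z\in\mathrm{cl}(A_c)$.

Since $c$ is not misplaced, it lies outside $O$ and is not an $M$-ancestor of an earlier vertex. Nor is it an $M$-ancestor of $z$, since it would then be a proper $M$-ancestor of $y$. Hence $c\notin\mathrm{cl}(A_z\setminus c)$.

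Exchange $c$ and $z$. If they are adjacent, reverse their edge, which Lemma 4 and (P4) permit. This does not make $c$ misplaced. Continue moving $z$ earlier until it is no longer misplaced. The initial segment without misplaced vertices has now grown, so repeating the process gives a causal ordering. ∎

### B.2 Graphs with a causal ordering

**Lemma 6.** Suppose that $H$ has a causal ordering.

- **(a)** Every directed edge of $M$ is a directed edge of $H$, and $A_z$ is closed for $z\notin O$.
- **(b)** If $a\to z$ and $z\notin O$, then $M$ has a collider path from $a$ to $z$ inside $\mathrm{An}_H(z)$, with an arrowhead at $z$.
- **(c)** If $a\leftrightarrow b$, then $a,b\notin O$, and $M$ has a bidirected path between them inside $\mathrm{An}_H(a,b)$.
- **(d)** If $a,b$ are adjacent in $H$ and not both in $O$, then $a\sim_{{\downarrow}\{a,b\}}b$.
- **(e)** No vertex of $O$ is an unshielded collider in $H$.

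*Proof.* (a) The endpoints of a directed edge of $M$ are adjacent in $H$ by the Markov property. They are comparable by soundness and correctly ordered. The claim about $A_z$ follows from soundness and the causal ordering.

(b) By (D) and Lemma 2(a), there is a collider path inside $A_z$. It has an arrowhead at $z$, which has no $M$-child in $A_z$. Every other vertex $y$ on it satisfies $y\sim_{A_z}z$, so it lies in $\mathrm{pa}(z)$ by (1).

(c) Vertices of $O$ are comparable with all vertices, so $a,b\notin O$. We induct on the size of $X=\mathrm{An}_H(a,b)$. If $H$ has another bidirected path inside $X$, the ancestor set of each of its edges omits $a$ or $b$. Apply the induction hypothesis to these edges and concatenate.

Otherwise $a\sim_X b$ by (B). By (a), $\mathrm{cl}(X)=X\cup O$. Any collider path of $M$ inside $X\cup O$ that starts at $a$ stays in $X$: its interior avoids $O$, and an endpoint in $O$ is an $M$-parent of a vertex of $X$. The sequence in (P1) therefore has no interior vertices, so a collider path joins $a,b$ inside $X$. By (a), neither has an $M$-child in $X$, so the path is bidirected.

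(d) This follows from (b), (c) and Lemma 2(a).

(e) Take an unshielded collider $a\to z\leftarrow b$ with $z\in O$ earliest. By (D) and Lemma 2(d), $a\sim_{A_z\setminus z}b$. By the Markov property, $H$ has a collider path between $a,b$ inside $A_z\setminus z\subseteq O$. There are no bidirected edges there, so this path is an earlier unshielded collider, a contradiction. ∎

**Lemma 7 (Freeze is sound).** If $W$ separates a pair in $H$ and no one-vertex extension of $W$ does, then $W$ is closed in both $H$ and $M$.

*Proof.* By Lemma 2(c), $W$ is closed in every MAG equivalent to $H$. Take one with a causal ordering, and make its edges inside $O$ undirected. Lemmas 6(e) and 3 show that the result is still equivalent to $H$. It contains every directed and every undirected edge of $M$. So $W$ is closed in $M$. ∎

### B.3 Existence of a cut

Call an edge $uv$ of $H$ *supported* if $u\sim_{{\downarrow}\{u,v\}}v$.

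**Lemma 8.** Suppose that Freeze does not apply and some supported edge of $H$ is absent from $M$. Then Cut applies.

*Proof.* *Step 1 (Choice of $W$).* Consider triples $(u,v,W)$ in which $uv$ is a supported edge and $W\subseteq{\downarrow}\{u,v\}$ is a closed set separating $u,v$. Such a triple exists by (P2). Put

$$L(u,v,W)=\{d\notin W: d\prec u\text{ or }d\prec v\}.$$

Choose a triple that minimizes $|L|$ and, subject to this, maximizes $|W|$.

Since $uv$ is supported, $W\ne{\downarrow}\{u,v\}$. Suppose that $W\cup\{d\}$ separated $u,v$ for some $d\in{\downarrow}\{u,v\}\setminus W$. By Lemma 2(c), its closure would too, contradicting our choice. So the tests required by Cut succeed. It remains to find an equivalent MAG that respects $\preceq_W$.

*Step 2 (Put $W$ first in each block).* By Lemma 5, assume that the ordering is causal. Suppose that $c\notin W$ immediately precedes $z\in W$ in a block. Since $W$ is closed and the ordering is causal, $c\notin\mathrm{cl}(A_z\setminus c)$. Since Freeze does not apply, there is no unshielded collider $c\to z\leftarrow\!\!{*}\,w$.

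By Lemma 4 we may exchange $c,z$, reversing their edge if there is one. The ordering remains causal. After repeating this, $W$ comes first in every block.

*Step 3 (Edges entering $W$).* Let $d\to x$ with $d\notin W$ and $x\in W$. Then $d\prec x$, so $d\in L(u,v,W)$ and $x\notin O$. Also $d\notin O$, because $O\subseteq W$. The edge $dx$ is supported by Lemma 6(d). The set

$$X=(W\cap A_x)\cup\mathrm{cl}(\{d\})$$

is closed and contained in $A_x$, and

$$L(d,x,X)\subseteq L(u,v,W)\setminus\{d\}.$$

By minimality, $X$ does not separate $d,x$. So $M$ has a collider path between them inside $X$. Neither has an $M$-child in $X$, so this path is bidirected. By (1), it lies inside $\mathrm{An}_H(x)$.

*Step 4 (Make these edges bidirected).* Obtain $H'$ by replacing every such $d\to x$ with $d\leftrightarrow x$. Its directed edges are acyclic and agree with $\preceq_W$, and its bidirected edges join $\preceq_W$-incomparable vertices. In particular, $H'$ is ancestral.

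Let $a,b$ be nonadjacent and put $Y=\mathrm{An}_H(a,b)$, which is closed in $H'$. Suppose that $H'$ has a collider path between $a,b$ inside $Y$. The path contains a bidirected edge, since otherwise it would contradict (P2) in $H$. Each interior vertex therefore meets a bidirected edge and lies outside $O$.

Replace every edge of the path by the path in $M$ supplied by Lemma 6(b), Lemma 6(c) or Step 3. These have arrowheads at all the junctions. We obtain a collider walk of $M$ between $a,b$ inside $Y$, so $a\sim_Y b$. This contradicts the Markov property of $H$.

Thus $Y$ separates $a,b$ in both $H$ and $H'$. By Lemma 1, $H'$ is a MAG equivalent to $H$, and it respects $\preceq_W$. ∎

### B.4 Proofs of Theorems 1 and 2

We first show that $H$ remains Markov and respects a sound preorder.

- Under Delete, the old separating sets remain valid, and the new nonadjacent pair has a set that separates it in both the new graph and $M$. Lemma 1 applies.
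- Under Freeze, Delete does not apply. Lemma 7 shows that $\preceq_W$ is sound and that $H$ respects it.
- Under Cut, $W$ is closed by Lemma 2(c), so $\preceq_W$ is sound.

Delete removes an edge. Freeze removes the relation $z\preceq a$, because $z\notin W$. Cut removes a relation $d\preceq u$ or $d\preceq v$. So the loop terminates.

At that point a least block $K$, if there is one, satisfies the hypotheses of Lemma 3. Making its edges undirected therefore preserves the PAG. Each deletion in Finish is a step by Lemma 1, since $K$ separates the pair in the new graph and in $M$.

Let $uv$ be a false edge that survives the loop. By Lemma 8, it is not supported. By Lemma 6(d), $u,v\in O$. Soundness then makes ${\downarrow}\{u,v\}$ the least block, so Finish deletes this edge.

The final graph is Markov and has the adjacencies of $M$. Lemma 1, with the roles of the two graphs exchanged, shows that it is equivalent to $M$. This proves Theorem 1. The graphs produced by the successive deletions give Theorem 2. ∎

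### B.5 Proof of Proposition 2

The termination argument and the graphical checks above do not depend on the test answers. This proves the first claim.

For the second, consider one deletion from a graph to which the Gaussian law is Markov. For a directed edge $a\to b$, the test says that $a$ has coefficient zero in the regression of $b$ on its proper ancestors. This coefficient is $B_{ba}$ in (P3). For an undirected edge, the test says that $\Lambda_{ab}=0$. In both cases (P3) gives the Markov property for the smaller graph.

Deleting a bidirected edge changes no ancestor sets. Every nonadjacent pair of the new MAG is thus independent given its remaining ancestors. For regular Gaussian laws, this pairwise property implies the global Markov property (Sadeghi and Lauritzen, 2014). ∎

## Appendix C. Stalling and Possible-D-SEP

Let $N$ be a MAG on a set $T$, with at least one edge and no undirected edges. Its *padding* $N^+$ adds a set $Z$ of $|T|$ pairwise nonadjacent vertices, with $z\leftrightarrow t$ for all $z\in Z$ and $t\in T$. This is a MAG. A subset of $T$ separates a pair in $N^+$ exactly when it does so in $N$.

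**Lemma 9.** The sparsest Markov DAGs of $N^+$ are complete on $T$, empty on $Z$, and contain all edges $z\to t$.

*Proof.* These DAGs are Markov by Lemma 1. Any Markov DAG has all adjacencies between $Z$ and $T$.

If it lacks an edge $tt'$ inside $T$, the ancestors of $t,t'$ separate them in $N^+$ and so avoid $Z$. Then $t\to z$ for every $z\in Z$. Similarly, if it lacks an edge $zz'$ inside $Z$, then $z\to t$ for every $t\in T$. Both cannot happen. All $\binom{|T|}{2}$ edges can be absent from $Z$, but fewer can be absent from $T$. ∎

**Proof of Theorem 3.** Let $|A|=|B|=k$ and $T=A\cup B\cup\{a',b',c,d\}$. Let $N$ be the tree with the edge $c\to d$, edges from $c$ to $A\cup\{a'\}$, and edges from $d$ to $B\cup\{b'\}$. Put $M=N^+$.

*Step 1 (Reaching $H$).* Define a complete ancestral graph on $T$ as follows:

- take any complete DAG on $A\cup B$, and make all its vertices parents of $a',b',c,d$;
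- add $d\to a'$ and $c\to b'$;
- join $\{d,a'\}$ to $\{c,b'\}$ by four bidirected edges.

By Lemma 1, its padding is equivalent to the DAGs of Lemma 9. Delete, one at a time, the $2k$ edges $b\to a'$ for $b\in B$ and $a\to b'$ for $a\in A$. Call the result $H$, and put

$$W_1=A\cup B\cup\{d,a'\},\qquad W_2=A\cup B\cup\{c,b'\}.$$

After each deletion, $W_1$ separates every deleted pair $(a',b)$, and $W_2$ separates every deleted pair $(b',a)$. The same holds in $M$, where the tree paths are blocked at $d$ and $c$ respectively. By Lemma 1, every deletion is a step.

*Step 2 (The trap).* Let $J$ be any MAG with $I(H)\subseteq I(J)\subseteq I(M)$. Suppose that $J$ has an edge between $c$ and some $b\in B$. It also has the true adjacency $a'c$. Since $W_1$ separates $a',b$ and omits $c$, the vertex $c$ is a collider between them. Lemma 2(c) gives $c\notin\mathrm{cl}_J(W_1)$.

Every set that separates $d$ from a vertex $a\in A$ in $M$ contains $c$. But $\mathrm{cl}_J(\{a,d\})\subseteq\mathrm{cl}_J(W_1)$. By (P2), $J$ must therefore contain all edges between $d$ and $A$. Symmetrically, one edge between $d$ and $A$ gives $d\notin\mathrm{cl}_J(W_2)$ and forces all edges between $c$ and $B$.

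So $J$ contains either all or none of these $2k$ false edges. If it contains them, then $\mathrm{cl}_J(A\cup B)$ contains neither $c$ nor $d$. By (P2), $J$ then also contains the $k^2$ false edges between $A$ and $B$. The graph $H$ contains all $2k$ edges, and a move that changes fewer than $2k$ adjacencies cannot remove them. ∎

**Proof of Proposition 1.** (1) Let $C=\mathrm{cl}(\{u,v\})$. Let $S$ be the set of vertices joined to $v$ by collider paths of $M$ inside $C$. By (P2), $u\notin S$. By (P1), $S\cup\{u,v\}$ separates $u,v$.

For $s\in S$, let $X$ be the initial segment of the topological order that ends at the later of $s,v$. It contains $u$ and $v$, so $C\subseteq\mathrm{cl}(X)$. Hence $s\sim_X v$ by (P1). If $s,v$ were nonadjacent in $D$, then $X$ would separate them in $D$ and hence in $M$. So every member of $S$ is a neighbor of $v$ in $D$.

(2) Let $N$ be the MAG $a\leftrightarrow b\leftarrow c\to d\leftrightarrow e$ with the further edges $b\to e$ and $d\to a$. Put $M=N^+$, and start from a DAG of Lemma 9.

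Examine the edges $ac$ and $ec$ first. Both are deleted, since $a,c$ are independent given $d$, and $e,c$ are independent given $b$. Any set that separates $a,e$ must contain $b$ and $d$, to block $a\leftrightarrow b\to e$ and $a\leftarrow d\leftrightarrow e$. It must then contain $c$ as well. But $c$ is no longer adjacent to either endpoint, so the false edge $ae$ survives. ∎
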